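# Safe Covariate Assistance in Grade of Membership Models: A Sharp Threshold under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariate-assisted grade of membership model links binary responses to covariates through a shared membership matrix, without specifying their joint distribution. We determine how much the covariates can help when the dependence between the two sources is unknown. We work with the two-to-infinity loss, a fixed number of profiles, strong signals, sub-Gaussian covariate noise of known scale, and $N^{1-o(1)}$ pure subjects per profile among $N$ subjects. The number of variables grows faster than $\log N$ and is $O(N^2)$. On a scale of dependence levels running from independence to arbitrary coupling, we characterize exactly which leading error constants one estimator can attain simultaneously. If the level is known, a scalar balance parameter for each subject is minimax optimal, and we give its value. If the level is unknown, a sharp threshold appears. Suppose that each hardest membership vector for the responses has a single hardest direction, as is always true with two profiles. Then an estimator can beat the best covariate-free estimator under independence, and match it under every coupling, if and only if the covariates carry more than one quarter of the response information in these directions. At or below one quarter, every gain under independence costs at least as much under dependence. Above it, an explicit nonlinear rule gains at no cost.

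## 1 Introduction

The grade of membership (GoM) model describes each respondent to a test or survey as a convex combination of $K$ extreme profiles (Woodbury et al., 1978). The expected response matrix has low rank and its rows lie in a simplex. Spectral methods use this geometry to estimate the memberships of all $N$ subjects uniformly (Chen and Gu, 2024; Chen et al., 2024).

Xu and Gu (2026) supplement the $J$ binary responses with $W$ covariates whose means are linear in the same memberships. Their aim is to use both sources without a joint model. They add two Gram matrices with a balance parameter $\alpha$, and prove a two-to-infinity bound of order $(J+W)^{-1/2}$, up to logarithms, for strong signals. They leave the optimal weighting as an open question.

Two features of that result motivate our work. First, its assumptions make $J$ and $W$ comparable up to logarithms, so the responses alone give the same order of error. The value of the covariates therefore has to be read from the leading constant. Second, this constant depends on the joint law that the method sets out to avoid. In their educational application, one covariate is a student's own rating of mathematical ability. Its error may well be related to the errors in that student's answers. An analyst would like to profit from the covariates if the errors are independent, and to lose nothing if they are not.

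We determine when this is possible, for fixed $K$, strong signals and $N^{1-o(1)}$ pure subjects per profile. Call an estimator *safe* if, under every coupling of the two sources, it attains the optimal error constant of covariate-free estimation. Let $\beta$ be the ratio of covariate information to response information in the direction that is hardest for the responses.

There are three main results. First, we characterize the error constants that one estimator can attain at finitely many levels of dependence. The lower bound holds even when all item and covariate parameters are known. Second, for a known level we find the optimal balance parameter and show that no other method has a smaller constant. Third, when the hardest direction is unique, a safe estimator can gain under independence exactly when $\beta>1/4$. Without uniqueness, $\beta>1/2$ always suffices and can be necessary. With two profiles and $1/4<\beta<1$, we also show that no linear combination of the two scores with a common balance parameter is both safe and an improvement, however that parameter is tuned.

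Section 2 gives the setting and the estimators, and Section 3 states the results. Section 4 relates them to earlier work. All proofs are in the appendices.

## 2 Methodology

### 2.1 Notation

Let $\Delta$ be the probability simplex in $\mathbb R^K$, where $K\ge2$. Let $\mathbb T=\{h\in\mathbb R^K:\mathbf 1^\top h=0\}$, and let $\mathbf H$ be the orthogonal projector onto $\mathbb T$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{2,\infty}$ for the largest row norm, and $\|h\|_{\mathbf A}^2=h^\top\mathbf Ah$. Information matrices act on $\mathbb T$, and their eigenvalues and inverses are taken there. Limits are as $N\to\infty$, and $\lesssim$ hides constants that do not depend on $N$. Put
$$
p=J+W,\qquad \tau=\sqrt{2\log N/p},\qquad v(t)=t(1-t).
$$

### 2.2 Model set up and motivation

We observe $\mathbf R\in\{0,1\}^{N\times J}$ and $\mathbf X\in\mathbb R^{N\times W}$, with
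$$
\mathbf R=\boldsymbol\Pi\boldsymbol\Theta^\top+\mathbf E^R,\qquad \mathbf X=\boldsymbol\Pi\mathbf M^\top+\mathbf E^X .
$$
The rows of $\boldsymbol\Pi$, $\boldsymbol\Theta$ and $\mathbf M$ are $\pi_i\in\Delta$, $\theta_j$ and $m_l$. Fix positive constants $\sigma$, $\xi$ and $c_0\le1/(2K)$.

**Assumption 1 (Marginal laws).** The entries of $\mathbf R$ are independent Bernoulli variables with means $\theta_j^\top\pi_i$, and $\theta_{jk}\in[c_0,1-c_0]$. The entries of $\mathbf E^X$ are independent, with $E\exp(tE^X_{il})\le\exp(\sigma^2t^2/2)$ for all real $t$. The scale $\sigma$ is known, and $|m_{lk}|\le\xi$.

We fix a sequence of parameters $(\boldsymbol\Theta,\mathbf M)$. The information that each source carries about one subject is
$$
\mathbf A_N(\pi)=\frac1p\sum_{j=1}^J\frac{\mathbf H\theta_j\theta_j^\top\mathbf H}{v(\theta_j^\top\pi)},\qquad
\mathbf B_N=\frac1{p\sigma^2}\sum_{l=1}^W\mathbf Hm_lm_l^\top\mathbf H. \tag{1}
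$$

**Assumption 2 (Strong signals).** $K$ is fixed, $\log N=o(p)$ and $p=O(N^2)$. Also $\mathbf A_N(\pi)\to\mathbf A(\pi)$ uniformly on $\Delta$, $\mathbf B_N\to\mathbf B$, and $\mathbf A(\pi)+\mathbf B$ is positive definite for every $\pi\in\Delta$.

**Assumption 3 (Pure subjects).** The smallest eigenvalue of $\boldsymbol\Pi^\top\boldsymbol\Pi$ is at least $c_0N$. Each vertex of $\Delta$ occurs at least $n_0$ times among the $\pi_i$. Here $n_0\le N/(2K)$ is known and $\log n_0/\log N\to1$.

These assumptions say nothing about the joint law $Q$ of $(\mathbf R,\mathbf X)$. We grade joint laws as follows.

**Definition 1 (Dependence level).** For $\rho\in[0,1]$, the class $\mathcal C_\rho$ consists of the pairs $(\boldsymbol\Pi,Q)$ that satisfy Assumptions 1 and 3 and
$$
Q(R_i\in F,\ X_i\in F')\le\{Q(R_i\in F)\,Q(X_i\in F')\}^{1/(1+\rho)} \tag{2}
$$
for every subject $i$ and all Borel sets $F,F'$.

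The classes increase with $\rho$. Level $0$ says that $R_i$ and $X_i$ are independent. Level $1$ imposes no restriction, by the Cauchy–Schwarz inequality. Condition (2) is hypercontractivity restricted to sets (Ahlswede and Gács, 1976). For comparison, jointly Gaussian vectors satisfy it when their canonical correlations are at most $\rho$.

**Definition 2.** An estimator $\hat{\boldsymbol\Pi}$ *attains $r$ at level $\rho$* if, for every $\eta>0$,
$$
\sup_{(\boldsymbol\Pi,Q)\in\mathcal C_\rho}Q\Big\{\min_{\mathbf P}\|\hat{\boldsymbol\Pi}-\boldsymbol\Pi\mathbf P\|_{2,\infty}>(r+\eta)\tau\Big\}\to0,
$$
where $\mathbf P$ ranges over permutation matrices.

### 2.3 Spectral estimation of the two scores

We first reduce each subject's data to one score vector per source. Set
$$
\epsilon=\tau+\{\log(eN/n_0)/\log N\}^{1/4},\qquad \delta=\epsilon\tau,
$$
so that $\epsilon\to0$.

**Algorithm 1.**

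1. Form $\mathbf L=[\mathbf R\mid\mathbf X\mid\mathbf 1_N\mathbf 1_p^\top]$, with rows $L_i$ and top-$K$ singular value decomposition $\hat{\mathbf U}\hat{\boldsymbol\Sigma}\hat{\mathbf V}^\top$. Put $g_i=\hat{\mathbf V}^\top L_i/\sqrt p$.
2. Keep $g_i$ if at least $n_0/2$ of the points lie within $2\delta$ of it. Run the successive projection algorithm on the kept points. Let the $K$ selected points be the columns of $\hat{\mathbf G}$.
3. Let $\tilde\pi_i$ be the projection of $\hat{\mathbf G}^{-1}g_i$ onto $\Delta$. Let $\hat\theta_j$ and $\hat m_l$ be the first $J$ and the next $W$ rows of $\hat{\boldsymbol\Gamma}=\sqrt p\,\hat{\mathbf V}\hat{\mathbf G}$.
4. Substitute $\hat\theta_j,\hat m_l,\tilde\pi_i$ into (1) to get $\hat{\mathbf A}_i$ and $\hat{\mathbf B}$. Compute the scores
$$
y_{i1}=\frac1{p\tau}\sum_j\mathbf H\hat\theta_j\frac{R_{ij}-\hat\theta_j^\top\tilde\pi_i}{v(\hat\theta_j^\top\tilde\pi_i)},\qquad
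y_{i2}=\frac1{p\tau}\sum_l\mathbf H\hat m_l\frac{X_{il}-\hat m_l^\top\tilde\pi_i}{\sigma^2}. \tag{3}
$$
5. Output $\hat\pi_i=\tilde\pi_i+\tau\hat h_i$, where $\hat h_i\in\mathbb T$ is given by one of the rules below.

The pruning in Step 2 follows Jin et al. (2024). The output is arbitrary if a step is undefined. Projecting it onto $\Delta$ can only reduce the error.

### 2.4 Combining the two sources

The *balanced rule* with parameter $\alpha\in[0,\infty]$ is
$$
\hat h_i=(\hat{\mathbf A}_i+\alpha\hat{\mathbf B})^{-1}(y_{i1}+\alpha y_{i2}), \tag{4}
$$
read as $\hat{\mathbf B}^{-1}y_{i2}$ when $\alpha=\infty$. It is the analogue, for scores, of the weighted Gram matrix of Xu and Gu (2026). In our normalization, $\alpha=1$ is inverse-variance weighting.

Our nonlinear rules use the memberships that are compatible with both scores. Define
$$
\phi_\rho(t_1,t_2)=\max\Big\{t_1,\ t_2,\ \frac{t_1+t_2}{1+\rho}\Big\},\qquad
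Z_\rho=\{z\in\mathbb T^2:\phi_\rho(\|z_1\|^2,\|z_2\|^2)\le1\}.
$$
Let $\hat S_{i,\rho}$ be the convex set of $h\in\mathbb T$ for which some $z\in Z_\rho$ satisfies
$$
\|y_{i1}-\hat{\mathbf A}_ih-\hat{\mathbf A}_i^{1/2}z_1\|+\|y_{i2}-\hat{\mathbf B}h-\hat{\mathbf B}^{1/2}z_2\|\le\epsilon^{1/4}.
$$
Given a finite set of levels $\mathcal R$ and target constants $(r_\rho)_{\rho\in\mathcal R}$, take
$$
\hat h_i\in\arg\min_{c\in\mathbb T}\ \max_{\rho\in\mathcal R}\ \sup_{h\in\hat S_{i,\rho}}\big(\|c-h\|-r_\rho\big). \tag{5}
$$
We call the case $\mathcal R=\{1\}$ the *centre rule*. It returns the centre of the smallest ball containing $\hat S_{i,1}$, which is the intersection of one confidence region from each source. It needs neither a target constant nor a balance parameter.

## 3 Theoretical guarantees and lower bounds

Assumptions 1–3 are in force throughout this section.

### 3.1 The attainable error constants

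For $\pi\in\Delta$ and $x=(x_1,x_2)\in\mathbb T^2$, let
$$
S_\rho(\pi,x)=\big\{h\in\mathbb T:\phi_\rho\big(\|h-x_1\|^2_{\mathbf A(\pi)},\|h-x_2\|^2_{\mathbf B}\big)\le1\big\}.
$$
One may think of $x_1$ and $x_2$ as the estimates suggested by the two sources, in units of $\tau$.

**Theorem 1.** Let $\mathcal R\subset[0,1]$ be finite, and let $r_\rho\ge0$ for $\rho\in\mathcal R$. The following are equivalent.

(a) Some estimator attains $r_\rho$ at level $\rho$ for every $\rho\in\mathcal R$. It may depend on $\boldsymbol\Theta$ and $\mathbf M$.

(b) For every $\pi\in\Delta$ and $x\in\mathbb T^2$ there is $c\in\mathbb T$ such that $\|c-h\|\le r_\rho$ for all $\rho\in\mathcal R$ and $h\in S_\rho(\pi,x)$.

(c) Algorithm 1 with rule (5) attains $r_\rho$ at level $\rho$ for every $\rho\in\mathcal R$.

Thus the statistical problem reduces exactly to a question about balls in $K-1$ dimensions. Not knowing $\boldsymbol\Theta$ and $\mathbf M$ has no first-order cost. Nor can an estimator escape condition (b) by learning the coupling from the other subjects.

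### 3.2 The optimal balance parameter at a known level

**Theorem 2.** The smallest constant attainable at level $\rho$ is $r_\rho^*=\max_{\pi\in\Delta}\Lambda_\rho(\pi)^{-1/2}$, where
$$
\Lambda_\rho(\pi)=\max_{\alpha\in[0,\infty]}\frac{\lambda_{\min}\{\mathbf A(\pi)+\alpha\mathbf B\}}{\max(1,\alpha)+\rho\min(1,\alpha)}
=\min_{h\in\mathbb T,\,\|h\|=1}\phi_\rho\big(\|h\|_{\mathbf A(\pi)}^2,\|h\|_{\mathbf B}^2\big). \tag{6}
$$
The ratio is read as $\lambda_{\min}(\mathbf B)$ at $\alpha=\infty$. The balanced rule attains $r_\rho^*$ if subject $i$ uses the $\alpha$ that maximizes this ratio for $\hat{\mathbf A}_i$ and $\hat{\mathbf B}$.

This answers the weighting question in our regime. Under independence, $\alpha=1$ is optimal and the two information matrices add. Under arbitrary coupling, only their best convex combination is available. The second expression in (6) gives $r_0^*\le r_1^*\le\sqrt2\,r_0^*$, so dependence affects the constant and not the order.

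### 3.3 Safe use of covariates at an unknown level

In this subsection, suppose that $\mathbf A(\pi)$ is positive definite for every $\pi$. Theorem 2 with $\mathbf M=\mathbf 0$ shows that the best constant for estimators that ignore $\mathbf X$ is
$$
r_R=\max_{\pi\in\Delta}\lambda_{\min}\{\mathbf A(\pi)\}^{-1/2}.
$$

**Definition 3.** An estimator is *safe* if it attains $r_R$ at level $1$. It *gains at level $\rho$* if it attains some $r<r_R$ at that level.

The hardest perturbations for the responses, and the relative information of the covariates about them, are
$$
\mathcal H(\pi)=\{u\in\mathbb T:\|u\|=r_R,\ \|u\|_{\mathbf A(\pi)}=1\},\qquad
\beta=\min\{\|u\|_{\mathbf B}^2:\pi\in\Delta,\ u\in\mathcal H(\pi)\}.
$$
The set $\mathcal H(\pi)$ is empty unless $\pi$ attains the maximum defining $r_R$. In that case it is a sphere in the bottom eigenspace of $\mathbf A(\pi)$. It consists of two points when that eigenvalue is simple.

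By (6), some estimator gains at level $\rho$ exactly when $\beta>\rho$. A safe estimator needs more.

**Theorem 3 (Threshold for safe assistance).** Let every $\mathbf A(\pi)$ be positive definite, and let $\rho\in[0,1)$.

(a) Suppose $\beta\le(1+\sqrt\rho)^2/4$. If an estimator attains $r$ at level $\rho$ and $r'$ at level $1$, then
$$
r+r'\ge2r_R .
$$
In particular, no safe estimator gains at level $\rho$.

(b) Suppose $\beta>(1+\sqrt\rho)^2/4$ and every $\mathcal H(\pi)$ has at most two points. Then the centre rule is safe and gains at level $\rho$.

(c) In general, a safe estimator that gains at level $\rho$ exists if and only if
$$
0\notin\operatorname{conv}\{u'\in\mathcal H(\pi):\|u'-x_2\|_{\mathbf B}\le1\} \tag{7}
$$
for all $\pi\in\Delta$, $u\in\mathcal H(\pi)$ and $x_2\in\mathbb T$ with $\|u-x_2\|_{\mathbf B}^2\le\rho$. The centre rule is then such an estimator. For $\rho=0$, the condition holds whenever $\beta>1/2$.

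The value $1/4$ has a short explanation. Take a subject whose responses are off by the largest plausible amount $r_R$ and whose covariates are accurate. Take a second subject on the opposite side of the response-based estimate. The two produce the same data if the second subject's responses are off by $r_R$ and the covariates are off by $2r_R$. A covariate error of that size has probability $N^{-4\beta+o(1)}$, and a coupling can make it coincide with the response error. The second subject can therefore appear in a sample of size $N$ when $4\beta<1$.

**Example 1 (The constant $1/2$ is sharp).** Let $K\ge3$ and $J=W$. Let $\theta_j$ cycle through the vectors $\mathbf 1/2+(e_k-e_{k'})/4$ with $k\ne k'$, and let $m_l$ cycle through $te_1,\dots,te_K$. Then $\mathbf B$ is a multiple of the identity, and $\beta$ is proportional to $t^2$. At the barycentre $\bar\pi$ all response variances are maximal. Hence $\mathbf A(\pi)\succeq\mathbf A(\bar\pi)$, and $\mathbf A(\bar\pi)$ is a multiple of the identity. Orthogonal vectors $u,u'\in\mathcal H(\bar\pi)$ satisfy $\|u\pm u'\|_{\mathbf B}^2=2\beta$. So (7) fails at $x_2=u$ whenever $\beta\le1/2$.

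For two profiles, the whole trade-off is explicit.

**Theorem 4 (Two profiles).** Let $K=2$, let every $\mathbf A(\pi)$ be positive, and let $0<\beta\le1$. Put $T(\beta)=2$ for $\beta\le1/4$, and
$$
T(\beta)=\big(1+\beta^{1/2}-\sqrt2\,\beta^{1/4}\big)^{-1}\quad\text{for }\beta>1/4 .
$$

(a) Some estimator attains $r$ at level $0$ and $r'$ at level $1$ if and only if
$$
r\ge(1+\beta)^{-1/2}r_R,\qquad r'\ge r_R,\qquad r+r'\ge T(\beta)\,r_R .
$$

(b) Suppose $\beta<1$. Let the balanced rule use one parameter $\hat\alpha$ for all subjects, where $\hat\alpha$ is any function of the data. Then it cannot both be safe and gain at level $0$.

Part (b) covers cross-validation and every other way of tuning a common $\alpha$ in (4). For $1/4<\beta<1$, the centre rule therefore does something that no such tuning can do. Table 1 evaluates part (a).

| $\beta$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|
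| Best constant at level $0$ | 0.894 | 0.816 | 0.756 | 0.707 |
| Best constant at level $1$ for an estimator optimal at level $0$ | 1.106 | 1.114 | 1.062 | 1 |
| Best constant at level $0$ for a safe estimator | 1 | 0.931 | 0.818 | 0.707 |

*Table 1. Error constants for $K=2$, as multiples of the covariate-free constant $r_R$.*

### 3.4 Discussion of assumptions

Positive definiteness of $\mathbf A(\pi)+\mathbf B$ is a quantitative form of the affine independence condition in Proposition 2 of Xu and Gu (2026). Theorems 1 and 2 do not need either source to identify the model by itself, or $J$ and $W$ to be comparable. Unlike the bounds of Xu and Gu, our results are asymptotic and do not cover weak signals or growing $K$.

Assumption 3 makes the error in locating the vertices negligible. Our lower bounds remain valid for the larger class with only one pure subject per profile. We do not claim matching upper bounds for that class.

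The lower bounds use independent subjects and Gaussian covariate noise. The upper bounds also allow dependence between the responses of one subject and the covariates of another.

## 4 Discussion

We have found the exact first-order value of covariates for uniform membership estimation under Assumptions 1–3. A scalar balance is optimal when the dependence level is known. When it is unknown, there is a sharp limit on what can be gained safely.

The closest statistical work is Xu and Gu (2026), whose Corollary 1 compares choices of $\alpha$ through an upper bound. Snider et al. (2026) study mixed membership for matrix-valued data, with a multimodal extension, and obtain a reconstruction rate that is minimax up to a logarithm. Ma and Ma (2024) and Baharav et al. (2025) give optimal rates and weights for a singular subspace shared by matrices with independent noise. Our question differs in that the joint law is part of the unknown.

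Our work also relates to fusion under unknown correlation. At $\rho=1$, the weights in Theorem 2 are those of covariance intersection (Julier and Uhlmann, 1997). Reinhardt et al. (2015) show that this method gives optimal covariance bounds for the linear fusion of two estimates. The identity (6) at $\rho=1$, and the optimality of a linear rule in the corresponding deterministic problem, are known in optimal recovery (Melkman and Micchelli, 1979; Foucart and Liao, 2024). Beck and Eldar (2007) use the centre of an intersection of two ellipsoids as an estimator under bounded noise. For finite decision problems, de Oliveira et al. (2026) characterize the strategies that are optimal against the worst coupling. These results optimize one worst case. Theorems 1, 3 and 4 describe what can be guaranteed at several levels at once.

Two further ideas are borrowed. Donoho (1994) obtained exact sup-norm constants through optimal recovery in the Gaussian white noise model. The quantity $T(\beta)$ plays the role of the between-class modulus of Cai and Low (2004). The step that connects these ideas to unknown couplings is Lemma A.7, which makes one subject compatible with several memberships at different dependence levels.

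Our least favourable couplings change each subject's law by only $O(1/N)$ in total variation. This suffices because the loss is a maximum over $N$ subjects. The corresponding trade-off for average losses remains open, as does the case of three or more sources.

## A Some key lemmas

The lemmas of this appendix are proved in Appendix C.

### A.1 Lemmas for the upper bounds

Put $h_i=(\pi_i-\tilde\pi_i)/\tau$, so that $\hat\pi_i-\pi_i=\tau(\hat h_i-h_i)$. Let $s_{i1},s_{i2}$ be the scores (3) computed with the true $\theta_j,m_l,\pi_i$.

**Lemma A.1.** There is a constant $C$ such that the following holds with probability $1-o(1)$, uniformly over $\mathcal C_1$. After a permutation of the estimated profiles, every $i$ has $\|h_i\|\le C$, and each of
$$
\|\hat{\mathbf A}_i-\mathbf A_N(\pi_i)\|,\quad\|\hat{\mathbf B}-\mathbf B_N\|,\quad\|y_{i1}-\mathbf A_N(\pi_i)h_i-s_{i1}\|,\quad\|y_{i2}-\mathbf B_Nh_i-s_{i2}\|
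$$
is at most $C\epsilon$.

**Lemma A.2.** With probability $1-o(1)$, uniformly over $\mathcal C_\rho$, every $i$ has some $z_i\in Z_\rho$ with
$$
\|s_{i1}-\mathbf A_N(\pi_i)^{1/2}z_{i1}\|+\|s_{i2}-\mathbf B_N^{1/2}z_{i2}\|\lesssim\epsilon^{1/2}.
$$

Call a realization *$\rho$-regular* if both conclusions hold. Positive semidefinite matrices satisfy $\|\mathbf F^{1/2}-\mathbf F'^{1/2}\|\le\|\mathbf F-\mathbf F'\|^{1/2}$. Hence a $\rho$-regular realization has
$$
y_{i1}=\hat{\mathbf A}_ih_i+\hat{\mathbf A}_i^{1/2}z_{i1}+O(\epsilon^{1/2}),\qquad
y_{i2}=\hat{\mathbf B}h_i+\hat{\mathbf B}^{1/2}z_{i2}+O(\epsilon^{1/2}). \tag{8}
$$
In particular, $h_i\in\hat S_{i,\rho}$ for all $i$ once $N$ is large.

**Lemma A.3.** Take $1$-regular realizations along any sequence $N\to\infty$, and one subject $i$ in each. There are a subsequence, $\pi\in\Delta$ and $x\in\mathbb T^2$ with the following property. For every $\rho$, the sets $\hat S_{i,\rho}$ are uniformly bounded and all their limit points lie in $S_\rho(\pi,x)$.

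**Lemma A.4.** Let $\Omega_\rho$ be the convex hull of $(1,0)$, $(0,1)$ and $(1,1)/(1+\rho)$, so that $\phi_\rho(t)=\max_{w\in\Omega_\rho}w^\top t$. For positive semidefinite $\mathbf A$ and $\mathbf B$, both expressions in (6) equal $\max_{w\in\Omega_\rho}\lambda_{\min}(w_1\mathbf A+w_2\mathbf B)$.

### A.2 Lemmas for the lower bounds

Fix $\pi\in\Delta$, $x\in\mathbb T^2$ and a nonempty finite set $\mathcal F\subset\mathbb T$. Put $\pi^N=(1-\sqrt\tau)\pi+\sqrt\tau\,\mathbf 1/K$. A subject has *type* $h$ if its membership is $\pi^N+\tau h$. For fixed $h$, this vector lies in $\Delta$ when $N$ is large. Let $P_{1,h}$ be the law of its responses, and let $P_{2,h}$ be the law of its covariates under $N(0,\sigma^2)$ noise.

**Lemma A.5.** There are probability measures $\mu_1,\mu_2$, within $o(1)$ in total variation of $P_{1,x_1},P_{2,x_2}$, such that for all $h\in\mathcal F$,
$$
P_{1,h}\ge N^{-\|h-x_1\|_{\mathbf A(\pi)}^2-o(1)}\mu_1,\qquad P_{2,h}\ge N^{-\|h-x_2\|_{\mathbf B}^2-o(1)}\mu_2 .
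$$

The next lemma uses a coupling of the form introduced by Sarmanov (1966).

**Lemma A.6.** Let $P_1,P_2,\mu_1,\mu_2$ be probability measures with $P_1\ge a_1\mu_1$ and $P_2\ge a_2\mu_2$. Let $\rho\in(0,1]$ and
$$
0<q\le\min\big\{a_1/2,\ a_2/2,\ \rho(a_1a_2)^{1/(1+\rho)}/8\big\}.
$$
Then $Q=P_1\otimes P_2+q(\mu_1-P_1)\otimes(\mu_2-P_2)$ is a coupling of $P_1$ and $P_2$ that satisfies (2). Moreover $Q\ge q\,\mu_1\otimes\mu_2$, and $Q$ is within $2q$ of $P_1\otimes P_2$ in total variation.

Define the *planted law* $\mathbb P^\star$ as follows. Reserve $\lceil N/(2K)\rceil$ fixed pure subjects for each profile, with independent sources and Gaussian covariate noise. Call the other $n\ge N/3$ subjects free, and choose a free subject $I$ uniformly. Draw its data from $\mu=\mu_1\otimes\mu_2$. Every other free subject receives a uniform type $h\in\mathcal F$ and data from $P_{1,h}\otimes P_{2,h}$. Subjects are independent given $I$. Let $\boldsymbol\Pi^h$ be the membership matrix obtained by assigning type $h$ to subject $I$.

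**Lemma A.7.** Suppose $h\in\mathcal F$ satisfies $\phi_\rho(\|h-x_1\|^2_{\mathbf A(\pi)},\|h-x_2\|^2_{\mathbf B})<1$. Let $\mathcal E_N(\boldsymbol\Pi)$ be measurable sets of data with $\sup_{\mathcal C_\rho}Q\{\mathcal E_N(\boldsymbol\Pi)\}\to0$. Then
$$
\mathbb P^\star\{(\mathbf R,\mathbf X)\in\mathcal E_N(\boldsymbol\Pi^h)\}\to0 .
$$

In words, every guarantee that is valid at level $\rho$ also holds under $\mathbb P^\star$, as though subject $I$ had type $h$.

## B Proofs of the main results

### B.1 Proof of Theorem 1

Clearly (c) implies (a).

**(b) implies (c).** Suppose (c) fails at some $\rho\in\mathcal R$. Then, for some $\eta>0$ and infinitely many $N$, there are a $\rho$-regular realization and a subject $i$ with $\|\hat h_i-h_i\|>r_\rho+\eta$. Since $h_i\in\hat S_{i,\rho}$, the minimum value in (5) exceeds $\eta$.

Take $(\pi,x)$ from Lemma A.3, and take $c$ from (b). By that lemma, the objective in (5) at $c$ has upper limit at most zero. This is a contradiction.

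**(a) implies (b).** We may assume that the rows of the estimator sum to one, since projection onto that hyperplane does not increase the loss.

Suppose (b) fails at $(\pi,x)$. By compactness, there are finitely many $\rho_k\in\mathcal R$ and $h^{(k)}\in S_{\rho_k}(\pi,x)$ such that the closed balls with centres $h^{(k)}$ and radii $r_{\rho_k}$ have no common point. The same holds for centres $th^{(k)}$ and radii $r_{\rho_k}+\eta$, for some $t\in(0,1)$ and $\eta>0$.

Form $\mathbb P^\star$ from $\pi$, $tx$ and $\mathcal F=\{th^{(k)}\}$. Lemma A.7 applies to $th^{(k)}$ at level $\rho_k$, because the relevant value of $\phi_{\rho_k}$ is at most $t^2$. Hence, with probability tending to one, the estimator meets its guarantee for all the matrices $\boldsymbol\Pi^{th^{(k)}}$ at once. The reserved pure subjects force the same permutation in each guarantee. After that permutation, $(\hat\pi_I-\pi^N)/\tau$ lies in all the balls, which is impossible. ∎

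### B.2 Proof of Theorem 2

**Lower bound.** Let $h$ attain the minimum in (6). Both $\pm\Lambda_\rho(\pi)^{-1/2}h$ belong to $S_\rho(\pi,0)$. Theorem 1 shows that any attainable constant is at least $\Lambda_\rho(\pi)^{-1/2}$, for every $\pi$.

**Upper bound.** Consider a $\rho$-regular realization. For the $\alpha$ chosen by subject $i$, put
$$
w=\frac{(1,\alpha)}{\max(1,\alpha)+\rho\min(1,\alpha)}\in\Omega_\rho,\qquad \mathbf F=w_1\hat{\mathbf A}_i+w_2\hat{\mathbf B},
$$
with $w=(0,1)$ at $\alpha=\infty$. By Lemmas A.1 and A.4, $\lambda_{\min}(\mathbf F)\ge\Lambda_\rho(\pi_i)-o(1)$ uniformly in $i$. This is bounded away from zero by Assumption 2. By (8), $\hat h_i-h_i=e+o(1)$, where
$$
e=\mathbf F^{-1}\big(w_1\hat{\mathbf A}_i^{1/2}z_{i1}+w_2\hat{\mathbf B}^{1/2}z_{i2}\big).
$$
The Cauchy–Schwarz inequality gives
$$
\|e\|_{\mathbf F}^2=w_1\langle\hat{\mathbf A}_i^{1/2}e,z_{i1}\rangle+w_2\langle\hat{\mathbf B}^{1/2}e,z_{i2}\rangle
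\le\|e\|_{\mathbf F}\big(w_1\|z_{i1}\|^2+w_2\|z_{i2}\|^2\big)^{1/2}\le\|e\|_{\mathbf F}.
$$
Hence $\|e\|\le\lambda_{\min}(\mathbf F)^{-1/2}\le r_\rho^*+o(1)$. ∎

### B.3 Proof of Theorem 3

We use the following fact. If $\|h\|_{\mathbf A(\pi)}\le1$, then $\|h\|\le r_R$, with equality exactly when $h\in\mathcal H(\pi)$.

**Part (a).** Take $u\in\mathcal H(\pi)$ with $\|u\|_{\mathbf B}^2=\beta$. Since $2\|u\|_{\mathbf B}\le1+\sqrt\rho$, some $x_2$ on the segment from $u$ to $-u$ satisfies $\|x_2-u\|_{\mathbf B}\le\sqrt\rho$ and $\|x_2+u\|_{\mathbf B}\le1$. For $x=(0,x_2)$ we have $u\in S_\rho(\pi,x)$ and $-u\in S_1(\pi,x)$. Theorem 1 gives $r+r'\ge2\|u\|=2r_R$.

**Part (c), necessity.** Suppose (7) fails for some $\pi,u,x_2$, and put $x=(0,x_2)$. Let a safe estimator attain $r$ at level $\rho$, and take $c$ from Theorem 1.

Every $u'$ in the set in (7) lies in $S_1(\pi,x)$. So $\|c-u'\|^2\le r_R^2$, that is, $\|c\|^2\le2c^\top u'$. A convex combination of these $u'$ is zero, and therefore $c=0$. Since $u\in S_\rho(\pi,x)$, we get $r\ge\|u\|=r_R$.

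**Part (c), sufficiency.** The set $S_1(\pi,x)$ lies within distance $r_R$ of $x_1$. By Theorem 1, the centre rule is therefore safe.

Suppose it does not gain at level $\rho$. Then there is a sequence of $\rho$-regular realizations and subjects with $\|\hat h_i-h_i\|\ge r_R-o(1)$. Apply Lemma A.3, and translate all points so that $x_1=0$. Put
$$
f_N(c)=\max_{h\in\hat S_{i,1}}\|c-h\|,\qquad f(c)=\max_{h\in S_1(\pi,x)}\|c-h\|.
$$
Then $\limsup f_N(c)\le f(c)$ for each $c$, and $f(0)\le r_R$. Also $\min f_N=f_N(\hat h_i)\ge r_R-o(1)$. It follows that
$$
f(c)\ge r_R\quad\text{for all }c\in\mathbb T. \tag{9}
$$
By the parallelogram law,
$$
r_R^2-o(1)\le f_N(\hat h_i/2)^2\le\tfrac12f_N(0)^2+\tfrac12f_N(\hat h_i)^2-\tfrac14\|\hat h_i\|^2\le r_R^2+o(1)-\tfrac14\|\hat h_i\|^2 .
$$
Thus $\hat h_i\to0$. Any limit point $u$ of $h_i$ has $\|u\|\ge r_R$ and lies in $S_\rho(\pi,x)$. Hence $u\in\mathcal H(\pi)$ and $\|u-x_2\|_{\mathbf B}^2\le\rho$, so (7) applies.

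The compact set whose convex hull appears in (7) consists exactly of the points of $S_1(\pi,x)$ with norm $r_R$. By separation, some $e\in\mathbb T$ has $e^\top u'>0$ at all these points. Compactness of $S_1(\pi,x)$ then gives $f(te)<r_R$ for small $t>0$. This contradicts (9).

Finally, let $\rho=0$ and $\beta>1/2$. Every $u'$ in (7) has $\|u'-u\|_{\mathbf B}\le1$, so $2u^\top\mathbf Bu'\ge2\beta-1>0$. Hence (7) holds.

**Part (b).** If $\mathcal H(\pi)=\{u,-u\}$, failure of (7) requires $\|x_2-u\|_{\mathbf B}\le\sqrt\rho$ and $\|x_2+u\|_{\mathbf B}\le1$. This gives $2\sqrt\beta\le1+\sqrt\rho$, contrary to the hypothesis. Now apply part (c). ∎

### B.4 Proof of Theorem 4

Identify $\mathbb T$ isometrically with $\mathbb R$. Write $a=\min_\pi\mathbf A(\pi)=r_R^{-2}$ and $b=\mathbf B=\beta a$.

**Part (a).** Compact intervals have a common point if and only if every two of them meet. We apply this to condition (b) of Theorem 1. Pairs from the same level give $r\ge r_0^*=(a+b)^{-1/2}$ and $r'\ge r_1^*=a^{-1/2}$.

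For mixed pairs, there exist $x$, $h\in S_0(\pi,x)$ and $h'\in S_1(\pi,x)$ with $|h-h'|=d$ exactly when
$$
\big(d\sqrt{\mathbf A(\pi)}-1\big)_+^2+\big(d\sqrt b-1\big)_+^2\le1 .
$$
To see this, place each of $x_1,x_2$ as close to $h$ as the requirement $h'\in S_1(\pi,x)$ allows. The largest $d$ occurs when $\mathbf A(\pi)=a$. It equals $Tr_R$, where $(T-1)_+^2+(T\sqrt\beta-1)_+^2=1$. Solving this equation gives $T=T(\beta)$.

**Part (b).** Suppose the rule is safe and attains $r$ at level $0$. Take $\pi$ with $\mathbf A(\pi)=a$, and let $u=r_R$. Fix $\eta\in(0,1/2)$ with $(1+\eta)^2\beta<1$, and take $t\in(1-\eta,1)$. Form $\mathbb P^\star$ with
$$
\mathcal F=\{0,u\},\qquad x=\big(tu,(1+\eta)u\big).
$$
Lemma A.7 applies to $h=u$ at level $0$, since $(1-t)^2+\eta^2\beta<1$. It also applies to $h=0$ at level $1$. So each guarantee, together with the conclusion of Lemma A.1, holds under $\mathbb P^\star$ for the corresponding $\boldsymbol\Pi^h$ with probability tending to one.

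Put $\hat\omega=\hat\alpha b/(a+\hat\alpha b)\in[0,1]$. By Lemma A.1, a free subject with bounded scores has
$$
\hat h_i-h_i=(1-\hat\omega)\,s_{i1}/a+\hat\omega\,s_{i2}/b+o(1), \tag{10}
$$
uniformly in $\hat\alpha$. Under $P_{1,x_1}\otimes P_{2,x_2}$, the scores computed for type $0$ have means $(ax_1,bx_2)+o(1)$ and variances $O(1/\log N)$. They therefore converge to $(ax_1,bx_2)$ in $\mu$-probability.

Apply (10) to subject $I$, with type $0$. Safety gives $(1-\hat\omega)t+\hat\omega(1+\eta)\le1+o_P(1)$. Hence
$$
\hat\omega\le(1-t)/\eta+o_P(1).
$$

Next apply Lemma A.5 with $(tu,0)$ in place of $x$. Each free subject other than $I$ has type $0$, and scores in any fixed neighbourhood of $(atu,0)$, with probability at least $N^{-t^2-o(1)}$. These events are independent given $I$, so one of them occurs with probability tending to one. For that subject, (10) and the guarantee at level $0$ give $(1-\hat\omega)tr_R\le r+o_P(1)$.

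The two bounds imply $r\ge\{1-(1-t)/\eta\}\,t\,r_R$. Letting $t\to1$ gives $r\ge r_R$. ∎

## C Proofs of the key lemmas

### C.1 Proof of Lemma A.1

Write $\mathbf L=\boldsymbol\Pi\boldsymbol\Gamma^\top+\mathbf E$. Here $\boldsymbol\Gamma$ stacks $\boldsymbol\Theta$, $\mathbf M$ and $\mathbf 1_p\mathbf 1_K^\top$, and $\mathbf E=[\mathbf E^R\mid\mathbf E^X\mid\mathbf 0]$ has rows $E_i$. All $K$ singular values of $\boldsymbol\Gamma$ are of order $\sqrt p$. Indeed, its entries are bounded, the last block controls the direction $\mathbf 1$, and Assumption 2 controls $\mathbb T$. Let $\mathbf U$ contain the left singular vectors of $\boldsymbol\Pi\boldsymbol\Gamma^\top$. We will use
$$
N^{-1}\lesssim p^{-1/2}=o(\delta),\qquad \tau^2\le\delta,\qquad \epsilon\ge(\log N)^{-1/4}.
$$

**Step 1: noise bounds.** Standard sub-Gaussian bounds (Vershynin, 2018, Chapters 2–4) give, with probability $1-o(1)$ and for all $i,j$,
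$$
\begin{gathered}
\|\mathbf E\|\lesssim\sqrt N+\sqrt p,\qquad\|\mathbf E\boldsymbol\Gamma\|\lesssim\sqrt{Np},\qquad\|E_i\|\lesssim\sqrt p,\\
\|\boldsymbol\Gamma^\top E_i\|\lesssim p\tau,\qquad\|\mathbf E_{:,j}\|\lesssim\sqrt N,\qquad\|\mathbf U^\top\mathbf E_{:,j}\|\lesssim\sqrt{\log N}.
\end{gathered}
$$
Each bound is proved separately for $\mathbf E^R$ and $\mathbf E^X$, so the coupling plays no role.

By Weyl's inequality, the diagonal entries of $\hat{\boldsymbol\Sigma}$ are of order $\sqrt{Np}$. By Wedin's theorem, $\hat{\mathbf U}$ and $\hat{\mathbf V}$ are within $O(N^{-1/2}+p^{-1/2})$ of rotations of their population versions. Since $\hat{\mathbf U}=\mathbf L\hat{\mathbf V}\hat{\boldsymbol\Sigma}^{-1}$, we also have $\|\hat{\mathbf U}\|_{2,\infty}\lesssim N^{-1/2}$.

Call an array $f$ *admissible* if it is supported on the columns of one source and $f_{ij}=a_{ij}+b_{ij}E_{ij}$, with bounded deterministic $a_{ij},b_{ij}$. Condition on row $i$ of that source. The variables $E_{i'}^\top f_i$ for $i'\ne i$ are then independent, centred and sub-Gaussian with variance proxy $O(\|f_i\|^2)$. So, with probability $1-o(1)$, their sum of squares is $O(Np)$ for every $i$. Separating the term $i'=i$ gives
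$$
\max_i\|\hat{\mathbf U}^\top\mathbf Ef_i\|\lesssim p/\sqrt N+\sqrt{Np}\lesssim\sqrt{Np}. \tag{11}
$$
We use (11) for a bounded number of admissible arrays.

**Step 2: the vertices.** We have
$$
\hat{\mathbf V}=\boldsymbol\Gamma\mathbf T_0+\mathbf E^\top\hat{\mathbf U}\hat{\boldsymbol\Sigma}^{-1},\qquad \mathbf T_0=\boldsymbol\Pi^\top\hat{\mathbf U}\hat{\boldsymbol\Sigma}^{-1},\qquad\|\mathbf T_0\|\lesssim p^{-1/2}. \tag{12}
$$
The singular values of $\mathbf G=\hat{\mathbf V}^\top\boldsymbol\Gamma/\sqrt p$ are of order one. The array $\mathbf E$ is a sum of two admissible arrays, so (11) and (12) give
$$
\|g_i-\mathbf G\pi_i\|=\|\hat{\mathbf V}^\top E_i\|/\sqrt p\lesssim\|\boldsymbol\Gamma^\top E_i\|/p+p^{-1/2}\lesssim\tau. \tag{13}
$$

Call $i$ bad if $\|g_i-\mathbf G\pi_i\|>\delta$, and good otherwise. By (13), a bad subject has $\|\boldsymbol\Gamma^\top E_i\|\gtrsim p\delta$. That event has probability at most $C\exp(-cp\delta^2)$. This is $o(n_0/N)$, because $p\delta^2/\log(eN/n_0)\to\infty$. By Markov's inequality, at most $n_0/4$ subjects are bad with probability $1-o(1)$.

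Every good pure subject is then kept. Every kept point has a good neighbour, so it is within $3\delta$ of the simplex $\mathbf G\Delta$.

We now use Theorem 3 of Gillis and Vavasis (2014). It concerns points of a simplex $\mathbf G\Delta$, including all its vertices, each perturbed by at most $\delta'$. Let $\kappa(\mathbf G)$ be the condition number. If $\delta'\le c_K\sigma_K(\mathbf G)/\kappa(\mathbf G)^2$, successive projection finds every vertex with error $O(\kappa(\mathbf G)^2\delta')$. Thus $\|\hat{\mathbf G}-\mathbf G\|\lesssim\delta$ after a permutation. Together with (13), this gives $\|h_i\|\lesssim1$.

**Step 3: the profile parameters.** By (12),
$$
\mathbf D:=\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma=\boldsymbol\Gamma\mathbf T_1+\mathbf E^\top\hat{\mathbf U}\mathbf T_2,
$$
where $\mathbf T_1=\sqrt p\,\mathbf T_0\hat{\mathbf G}-\mathbf I$ and $\mathbf T_2=\sqrt p\,\hat{\boldsymbol\Sigma}^{-1}\hat{\mathbf G}$. In particular, $\|\mathbf T_2\|\lesssim N^{-1/2}$. Multiplying by $\hat{\mathbf V}^\top/\sqrt p$ gives
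$$
\hat{\mathbf G}-\mathbf G=\mathbf G\mathbf T_1+(\mathbf E\hat{\mathbf V})^\top\hat{\mathbf U}\mathbf T_2/\sqrt p .
$$
By (12), $\|\mathbf E\hat{\mathbf V}\|\lesssim\sqrt N+(N+p)/\sqrt{Np}\lesssim\sqrt N$. Hence $\|\mathbf T_1\|\lesssim\delta$. Step 1 now yields
$$
\begin{aligned}
\|\mathbf D\|_{2,\infty}&\lesssim\delta+\sqrt{\log N/N}+p^{-1/2}\lesssim\epsilon,\\
\|\mathbf D\|_F^2/p&\lesssim\delta^2+N^{-1}+p^{-1}\lesssim\delta,\\
\max_i\|\mathbf D^\top f_i\|/p&\lesssim\delta+p^{-1/2}\lesssim\delta\quad\text{for admissible }f.
\end{aligned} \tag{14}
$$
The first line and $\|\tilde\pi_i-\pi_i\|\lesssim\tau$ prove the bounds on $\hat{\mathbf A}_i$ and $\hat{\mathbf B}$.

**Step 4: the scores.** Let $\gamma_j$ be row $j$ of $\boldsymbol\Gamma$. Each summand in (3) is the value at $(\hat\gamma_j,\tilde\pi_i)$ of
$$
(\gamma,\pi)\mapsto\psi(\gamma,\pi)(L_{ij}-\gamma^\top\pi),
$$
where $\psi=\mathbf H\gamma/v(\gamma^\top\pi)$ for responses and $\psi=\mathbf H\gamma/\sigma^2$ for covariates. Expand at $(\gamma_j,\pi_i)$, sum over one source, and divide by $p$. There are four contributions.

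- The constant term is $\tau s_{i1}$ or $\tau s_{i2}$.
- Each entry of the derivative in $\gamma$ is an admissible array. Its contribution is $O(\delta)$ by (14).
- The derivative in $\pi$ is $-\psi\gamma_j^\top+E_{ij}\partial_\pi\psi$. By Hoeffding's inequality, its normalized sum on $\mathbb T$ is $-\mathbf A_N(\pi_i)+O(\tau)$ for responses, for all $i$ with probability $1-o(1)$. For covariates it is $-\mathbf B_N$. It multiplies $\tilde\pi_i-\pi_i=-\tau h_i$.
- The second derivatives are bounded along the segment. For responses this follows from the first line of (14), and for covariates they do not involve $L_{ij}$. The remainder is $O(\|\mathbf D\|_F^2/p+\tau^2)=O(\delta)$.

Dividing by $\tau$ completes the proof. ∎

### C.2 Proof of Lemma A.2

Fix $i$. Put $\zeta_1=\{\mathbf A_N(\pi_i)+\epsilon\mathbf I\}^{-1/2}s_{i1}$ and $\zeta_2=(\mathbf B_N+\epsilon\mathbf I)^{-1/2}s_{i2}$. Let $e\in\mathbb T$ be a unit vector.

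The variable $e^\top\zeta_1$ is a sum of independent centred terms, with total variance at most $1/(2\log N)$. Each term is bounded by $C/(p\tau\sqrt\epsilon)\lesssim\sqrt\epsilon/\log N$. The variable $e^\top\zeta_2$ is sub-Gaussian with variance proxy at most $1/(2\log N)$.

Apply Bernstein's inequality and the sub-Gaussian tail bound on an $\epsilon$-net of the unit sphere. The net has at most $(3/\epsilon)^K\le N^{\sqrt\epsilon}$ points. We obtain
$$
Q(\|\zeta_k\|^2\ge t)\le N^{-t+C\sqrt\epsilon}\qquad(0\le t\le2,\ k=1,2).
$$
Since $\zeta_1$ is a function of $R_i$ and $\zeta_2$ is a function of $X_i$, these bounds and (2) give
$$
Q(\|\zeta_1\|^2\ge t_1,\ \|\zeta_2\|^2\ge t_2)\le N^{-\phi_\rho(t_1,t_2)+2C\sqrt\epsilon}\qquad(0\le t_1,t_2\le2).
$$

Round each $\min(\|\zeta_k\|^2,2)$ down to a multiple of $\epsilon$. A union bound over the $O(\epsilon^{-2})$ grid points and the $N$ subjects shows that
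$$
\phi_\rho(\|\zeta_1\|^2,\|\zeta_2\|^2)\le1+C'\sqrt\epsilon
$$
for all subjects, with probability $1-o(1)$. Take $z_i=(1+C'\sqrt\epsilon)^{-1/2}(\zeta_1,\zeta_2)$. Adding $\epsilon\mathbf I$ changes a matrix square root by at most $\sqrt\epsilon$, so the claim follows. ∎

### C.3 Proof of Lemma A.3

By (8), the scores are bounded. Pass to a subsequence on which $\pi_i\to\pi$ and $(y_{i1},y_{i2})\to(y_1,y_2)$. The limit $\mathbf A(\cdot)$ is continuous, so $\hat{\mathbf A}_i\to\mathbf A:=\mathbf A(\pi)$, and $\hat{\mathbf B}\to\mathbf B$. The sets $\hat S_{i,\rho}$ are uniformly bounded because $\mathbf A+\mathbf B$ is positive definite.

Each limit point $h$ of these sets satisfies
$$
y_1=\mathbf Ah+\mathbf A^{1/2}z_1,\qquad y_2=\mathbf Bh+\mathbf B^{1/2}z_2\qquad\text{for some }z\in Z_\rho .
$$
A limit point exists for $\rho=1$, since $h_i\in\hat S_{i,1}$. Hence $y_1=\mathbf Ax_1$ and $y_2=\mathbf Bx_2$ for some $x$.

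For any limit point, $\mathbf A^{1/2}(x_1-h)$ is the projection of $z_1$ onto the range of $\mathbf A$. So $\|x_1-h\|_{\mathbf A}\le\|z_1\|$, and likewise $\|x_2-h\|_{\mathbf B}\le\|z_2\|$. Thus $h\in S_\rho(\pi,x)$. ∎

### C.4 Proof of Lemma A.4

The points $(1,\alpha)/\{\max(1,\alpha)+\rho\min(1,\alpha)\}$ trace the two edges of $\Omega_\rho$ that meet at $(1,1)/(1+\rho)$. Every point of $\Omega_\rho$ is dominated coordinatewise by one of them. This proves the claim for the first expression in (6).

For the second, put $k(h)=(\|h\|_{\mathbf A}^2,\|h\|_{\mathbf B}^2)$, and let $\mathcal K$ be the convex hull of $\{k(h):h\in\mathbb T,\|h\|=1\}$. By the minimax theorem, $w^\top k$ has a saddle point $(w^*,k^*)$ on $\Omega_\rho\times\mathcal K$. Its value is
$$
\max_{w\in\Omega_\rho}\lambda_{\min}(w_1\mathbf A+w_2\mathbf B)=\min_{k\in\mathcal K}\phi_\rho(k)=\phi_\rho(k^*).
$$
The point $k^*$ minimizes $w^{*\top}k$. It is therefore a convex combination of points $k(h)$, with $h$ a unit vector in the bottom eigenspace of $w_1^*\mathbf A+w_2^*\mathbf B$. The set of all such points lies on a line. It is also connected, being the continuous image of a projective space. So it is convex, and $k^*=k(h)$ for a single unit vector $h$. ∎

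### C.5 Proof of Lemma A.5

The Bernoulli probabilities stay in $[c_0,1-c_0]$. A Taylor expansion shows that, under $P_{1,x_1}$, the variable $\log(dP_{1,x_1}/dP_{1,h})$ has mean
$$
\tfrac12p\tau^2\|h-x_1\|^2_{\mathbf A_N(\pi^N)}+O(p\tau^3)=\{\|h-x_1\|^2_{\mathbf A(\pi)}+o(1)\}\log N
$$
and variance $O(\log N)$.

Consider the event that, for every $h\in\mathcal F$, this variable exceeds its mean by at most $(\log N)^{3/4}$. By Chebyshev's inequality it has probability $1-o(1)$. Let $\mu_1$ be $P_{1,x_1}$ conditioned on this event. The bound on the likelihood ratio gives the claim for $\mu_1$. The same argument with the Gaussian likelihood ratio gives $\mu_2$. ∎

### C.6 Proof of Lemma A.6

The added signed measure has zero marginals and total variation norm at most $4q$. This gives the marginals and the distance bound.

Put $f_k=d\mu_k/dP_k\le1/a_k$. The density of $Q$ with respect to $P_1\otimes P_2$ is $1+q(f_1-1)(f_2-1)$. It is at least $qf_1f_2$, since $q(f_1+f_2)\le1$. Thus $Q\ge q\,\mu_1\otimes\mu_2\ge0$.

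To check (2), put $s=P_1(F)$, $t=P_2(F')$ and $\nu=1/(1+\rho)\in[1/2,1)$. Applying $\mu_1\le P_1/a_1$ to $F$ and to its complement gives
$$
|\mu_1(F)-s|\le\min\{1,\ s/a_1,\ (1-s)/a_1\}\le\{2s(1-s)/a_1\}^\nu .
$$
The analogous bound holds for $F'$. Also $\{(1-s)(1-t)\}^\nu\le(1-st)^{2\nu}\le1-st$. Therefore
$$
Q(F\times F')\le st+\tfrac\rho2(st)^\nu(1-st)\le(st)^\nu .
$$
The last step uses $1-(st)^{1-\nu}\ge(1-\nu)(1-st)$ and $1-\nu\ge\rho/2$. ∎

### C.7 Proof of Lemma A.7

Fix $\eta\in(0,1)$ and put $q=\eta|\mathcal F|/n=O(1/N)$. Let $a_1,a_2$ be the factors in Lemma A.5 for type $h$.

If $\rho>0$, the strict inequality in the hypothesis shows that $q$ meets the condition of Lemma A.6 for large $N$. Let $Q_h$ be the resulting coupling of $P_{1,h}$ and $P_{2,h}$. If $\rho=0$, then $q\le a_1a_2$ for large $N$, and we take $Q_h=P_{1,h}\otimes P_{2,h}$. In both cases $Q_h$ satisfies (2), dominates $q\mu$, and is within $2q$ of the product law.

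Consider the following experiment. The reserved subjects are as in $\mathbb P^\star$. The free subjects independently receive uniform types in $\mathcal F$. Those of type $h$ draw their data from $Q_h$, and the others from their product laws. Given the types, this model belongs to $\mathcal C_\rho$. So the data fall in $\mathcal E_N(\boldsymbol\Pi)$ with probability $o(1)$.

The law of the pair (type, data) for one free subject can be written as
$$
(\eta/n)(\delta_h\otimes\mu)+(1-\eta/n)P'
$$
for a probability measure $P'$, where $\delta_h$ is the point mass at $h$. Flag the subject when the first component is used. In total variation, $P'$ is within $\eta/n+2q/|\mathcal F|=3\eta/n$ of the law that $\mathbb P^\star$ gives to a free subject other than $I$.

Exactly one subject is flagged with probability tending to $\eta e^{-\eta}>0$. Conditionally on that event, the data still fall in $\mathcal E_N(\boldsymbol\Pi)$ with probability $o(1)$. The conditional law of the membership matrix and the data is within $3\eta$ of the law of $(\boldsymbol\Pi^h,\mathbf R,\mathbf X)$ under $\mathbb P^\star$. Hence
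$$
\limsup_{N\to\infty}\mathbb P^\star\{(\mathbf R,\mathbf X)\in\mathcal E_N(\boldsymbol\Pi^h)\}\le3\eta .
$$
The law $\mathbb P^\star$ does not depend on $\eta$, so letting $\eta\to0$ completes the proof. ∎
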